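# Pattern reconstruction from a Hebbian matrix and few mixtures: an algorithm and a nearly matching low-degree bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many mixtures $\mathrm{sign}(\sum_{\mu\in S}\xi^\mu)$ must accompany the Hebbian matrix of $K$ Rademacher patterns of length $N$ for the patterns to be reconstructed efficiently. Let $N^{1/2+\varepsilon}\le K\le\alpha_0(\varepsilon)N$, and let the supports $S$ be unknown, independent, uniform sets of odd size $M\le K^{1/2-\varepsilon}$. Put $P_*=\max\{K/M,\ K^{3/2}/\sqrt N\}$. We give a polynomial-time algorithm that, with high probability, recovers every pattern exactly from $O(P_*\log N)$ mixtures. If $M\ge\sqrt{N/K}\log K$, then $O(K^{3/2}/\sqrt N)$ mixtures suffice. Conversely, let $\log N\le D\le N^{\varepsilon/13}$. With fewer than $P_*/D^{10}$ mixtures, no polynomial of degree $D$ in the data, with coefficients at most $N^D$, estimates the four-point function of the patterns asymptotically better than zero does. A similar bound holds for every fixed family of linear superpositions with integer weights bounded by $N$.

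## 1 Introduction

In the Hopfield model [10], a set of binary patterns

$$\Xi=(\xi^1,\dots,\xi^K)\in\{-1,+1\}^{N\times K}$$

is stored in the Hebbian matrix $J^H=\Xi\Xi^T/N$. Reading all the patterns back from $J^H$ is a matrix factorization problem. For random patterns at load $K/N$ bounded below one, the solution is unique up to order and signs [18]. Finding it is another matter. The polynomial-time method of Kueng and Tropp [14], analyzed for random patterns by Luh [15], requires $K=O(\sqrt N)$. At extensive load, the studies [7, 8] indicate that factorization is hard without an informative initialization.

Agliari, Akter, Alessandrelli and Fachechi [1], building on [2, 4], supplement $J^H$ with mixtures

$$\sigma^p=\mathrm{sign}\Big(\sum_{\mu\in S_p}\xi^\mu\Big),\qquad p=1,\dots,P, \tag{1.1}$$

whose supports $S_p$ are unknown. They disentangle each mixture with a modular network and test the outputs with the projector $J^K=\Xi(\Xi^T\Xi)^{-1}\Xi^T$. Their analysis of the dynamics covers one step, mainly at low storage. The later work [3] treats extensive load with higher-order couplings. These works leave open how many mixtures the reconstruction needs.

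Here we show that, in the range stated in the abstract, the relevant number is

$$P_*=\frac{K}{\min\{M,\sqrt{N/K}\}}. \tag{1.2}$$

Up to logarithms, $P_*$ mixtures suffice for exact reconstruction in polynomial time. For estimators of polylogarithmic degree, they are also necessary. Thus a mixture is worth $M$ patterns while $M\le\sqrt{N/K}$, and its worth then saturates.

For example, take $K=N^{3/4}$ and $M=N^{1/4}$. About $N^{1/2}\log N$ mixtures already cover every pattern. Without $J^H$, counting bits shows that about $N^{3/4}$ mixtures are needed. Our algorithm uses $O(N^{5/8})$, and our lower bound has the same exponent.

The algorithm combines known tools: overlapping clustering from dictionary learning [5], the cubic iteration of independent component analysis [11], and projector dynamics [12]. Its key feature is that it pools the mixtures sharing a pattern before trying to retrieve that pattern.

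The converse is set in the low-degree estimation framework of Schramm and Wein [19]. Low-degree barriers at $K\approx\sqrt N$ are known for independent component analysis over a class of source distributions [6], and for one vector planted in a Gaussian subspace [16]. Our problem has side information and no Gaussian component at all. We handle it through an exact identity that expresses the rotational symmetry of the data.

## 2 The inference problem and the reconstruction algorithm

The entries $\xi_i^\mu$ are i.i.d. uniform signs, and $x_i\in\{-1,+1\}^K$ is the $i$-th row of $\Xi$. By *random supports* we mean independent uniform $M$-subsets of $[K]=\{1,\dots,K\}$, independent of $\Xi$, with $M$ odd. We write

$$\mathcal N_\mu=\{p:\mu\in S_p\}.$$

The letter $C$ denotes absolute constants that may change from line to line. "With high probability" (w.h.p.) refers to $N\to\infty$. We fix $\varepsilon\in(0,1/2)$ and put $r=\lceil3/\varepsilon\rceil$.

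The algorithm uses disjoint layers of neurons $I_0,\dots,I_\tau$, with $|I_0|=n_0=\lfloor N/2\rfloor$. The other sizes are given in Sec. 3. Overlaps are measured on the first layer:

$$q(\zeta,\zeta')=\frac1{n_0}\sum_{i\in I_0}\zeta_i\zeta_i'.$$

Two configurations are *linked* if their overlap exceeds $(\log N)/\sqrt N$. The steps are as follows (see also Appendix A).

- For each $r$-tuple of mixtures, we collect the mixtures linked to all its members. Their sum, set to zero outside $I_0$, is the initial state $v\in\mathbb R^N$.
- We pass the state through the layers $t=1,\dots,\tau$ by the rule
$$h=NJ^Hv,\qquad v_i\leftarrow\mathbf 1_{i\in I_t}\big(3(v\cdot h)h_i-h_i^3\big). \tag{2.1}$$
- We set $\zeta=\mathrm{sign}(J^Hv)$ and iterate $\zeta\leftarrow\mathrm{sign}(J^K\zeta)$. Here $J^K$ is computed as the projector onto the range of $J^H$.
- We accept $\zeta$ if $J^K\zeta=\zeta$ and $\zeta$ is linked to some mixture. The first condition is the criterion of [1] with threshold one.

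**Theorem 1 (Reconstruction).** *There are $\alpha_0,C_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Let $\sqrt N\le K\le\alpha_0N$, let the supports be random with odd $M\le K^{1/2-\varepsilon}$, and suppose that*

$$P\ge C_\varepsilon\Big(\frac{K^{3/2}}{\sqrt N}+\frac KM\log K\Big). \tag{2.2}$$

*Then the algorithm runs in time $N^{O(1/\varepsilon)}$ and w.h.p. returns exactly $\{\xi^1,\dots,\xi^K\}$. It is given neither the supports nor $M$.*

## 3 From weak cues to exact patterns

This section states the steps behind Thm. 1, under its hypotheses. The proofs are in Appendix B. The algorithm keeps at most $K^2$ mixtures, which preserves (2.2) for large $N$, so we assume $P\le K^2$. Put $d=PM/K$.

**Lemma 1.** *With high probability, for all $\mu\ne\nu$ and $p\ne p'$:*

*i) $|\mathcal N_\mu|\ge d/2$ and $|\mathcal N_\mu\cap\mathcal N_\nu|\le d/100$;*

*ii) $|S_p\cap S_{p'}|<r$;*

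*iii) there are $r$ supports such that $\mathcal N_\mu$ is exactly the set of mixtures whose support meets all of them.*

*Point ii) holds for every $P\le K^2$, without (2.2).*

We follow a state $v$ through the vector $w=\Xi^Tv\in\mathbb R^K$ of its unnormalized Mattis magnetizations. We call $w$ an *$R$-cue for $\mu$* if

$$w_\mu>0,\qquad\max_{\nu\ne\mu}|w_\nu|\le w_\mu/8,\qquad\sum_{\nu\ne\mu}w_\nu^2\le Rw_\mu^2.$$

This property does not depend on the scale of $w$.

**Proposition 1.** *With high probability, two mixtures are linked if and only if their supports meet. Moreover, for every $\mu$, the state $v_i=\mathbf 1_{i\in I_0}\sum_{p\in\mathcal N_\mu}\sigma_i^p$ gives an $R$-cue for $\mu$ with $R=40(K/P+r)$.*

When $P\ll K$, this cue may carry only a fraction of order $P/K$ of its squared norm on the desired pattern. The next result amplifies it.

**Proposition 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $w$ be a fixed unit $R$-cue for $\mu$, with $0<R\le\sqrt K$. Take $n\ge C_1K(1+R)^3/R$ independent rows. Then, with probability $1-O(K^{-10})$,*

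$$w'=\frac1{2n}\sum_{i=1}^nx_i\big(3(x_i\cdot w)-(x_i\cdot w)^3\big)$$

*is an $R/4$-cue for $\mu$.*

For large $R$, one step uses about $KR^2$ neurons. With $R\approx K/P$ and $N$ neurons available, we need $P\gtrsim K^{3/2}/\sqrt N$. This explains the first term in (2.2).

**Lemma 2.** *There is an absolute $\delta_0\in(0,1/4)$ such that, for $K\le\delta_0N$, w.h.p.:*

*i) the singular values of $\Xi$ lie in $[\sqrt N/2,2\sqrt N]$;*

*ii) from any configuration within Hamming distance $4\delta_0N$ of a pattern, the map $\zeta\mapsto\mathrm{sign}(J^K\zeta)$ reaches that pattern in $\lceil\log_2N\rceil$ steps;*

*iii) the only sign vectors fixed by $J^K$ are the $\pm\xi^\mu$.*

We can now specify the layers. Put

$$R_t=4^{-t}\sqrt{\frac{N}{44C_1K}},\qquad\tau=\min\{t\ge0:R_t\le\delta_0\},\qquad|I_{t+1}|=\Big\lceil\frac{C_1K(1+R_t)^3}{R_t}\Big\rceil\quad(t<\tau). \tag{3.1}$$

## 4 The worth of a mixture

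By Lem. 2, $J^H$ alone determines the patterns up to order and signs. A converse to Thm. 1 must therefore restrict the estimator, and we consider low-degree polynomials. The proofs for this section are in Appendices C and D.

The target should not depend on the order or signs of the patterns. We take the four-point function

$$T=\frac1{\sqrt K}\sum_{\mu=1}^K\xi_1^\mu\xi_2^\mu\xi_3^\mu\xi_4^\mu,\qquad\mathbb ET=0,\quad\mathbb ET^2=1.$$

A reconstruction of all the patterns gives $T$ exactly. Knowledge of $k$ prescribed patterns gives an estimator with squared correlation $k/K$. In this section the supports and weights are fixed, expectations are over $\Xi$, and the estimator may depend on the supports and weights in any way.

We first give the estimator the superpositions before the sign is taken, with freely designed weights.

**Theorem 2 (Arbitrary superpositions).** *There is an absolute constant $C$ with the following property. Let $D\ge1$ and $CD^3\sqrt N\le K\le N$. Let $a_1,\dots,a_P\in\mathbb Z^K$ have entries bounded by $N$ in absolute value, with at most $M$ nonzero entries each. Then every polynomial $f$ of degree at most $D$ in the entries of $J^H,\Xi a_1,\dots,\Xi a_P$ satisfies*

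$$(\mathbb E fT)^2\le C\Big(\frac PK\min\Big\{M,\ D^2\sqrt{N/K}\,\log N\Big\}+\frac1{D^4}\Big)\,\mathbb Ef^2.$$

**Remark 1.** The case $P=0$ concerns the noiseless Hebbian matrix alone. It shows that polynomials of polylogarithmic degree cannot estimate $T$ once $K$ exceeds $\sqrt N$ by a suitable polylogarithmic factor. Up to that factor, this is where the method of [14, 15] stops.

The data in Thm. 2 are unchanged under $\Xi\mapsto\Xi O$ whenever the orthogonal matrix $O$ fixes every $a_p$. The main step of the proof uses only this symmetry.

**Proposition 3.** *Put $\eta=1/200$, and let $\eta^{-2}D^3\sqrt N\le K\le N$. Let $U\subseteq\mathbb R^K$ be a subspace whose orthogonal projector $\Pi$ satisfies*

$$\max_b\Pi_{bb}\le\eta^3D^{-2}\sqrt{K/N}.$$

*Let $f$ be a polynomial of degree at most $D$ on $\mathbb R^{N\times K}$ such that $f(XO)=f(X)$ for every orthogonal $O$ fixing $U$ pointwise. Then $|\mathbb Ef(\Xi)T|\le D^{-2}(\mathbb Ef(\Xi)^2)^{1/2}$.*

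The condition on $\Pi$ can always be enforced by revealing some patterns.

**Lemma 3.** *Let $a_1,\dots,a_P$ be as in Thm. 2, and let $0<\rho<1$. One can delete at most $4P\rho^{-1}\log N$ coordinates so that the projector onto the span of the shortened vectors has all diagonal entries at most $\rho$.*

The superpositions determine the mixtures, but the sign function has high degree. Polynomials in the actual data (1.1) therefore need a separate statement.

**Theorem 3 (Sign mixtures).** *There is an absolute constant $C$ with the following property. Let $D\ge\log N$ and $CD^{12}\sqrt N\le K\le N$. Let $S_1,\dots,S_P$ have odd size $M$ and pairwise intersections of size at most $D$. Let $f$ be a polynomial of degree at most $D$ in the entries of $J^H,\sigma^1,\dots,\sigma^P$, with coefficients at most $N^D$ in absolute value. Then*

$$\mathbb E(f-T)^2\ge1-C\Big(\frac PK\min\Big\{M,\ D^9\sqrt{N/K}\Big\}+\frac1D\Big).$$

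By Lem. 1 ii), Thm. 3 applies to random supports. Together with Thm. 1, it gives the following.

**Corollary 1.** *Let $N^{1/2+\varepsilon}\le K\le\alpha_0N$, let the supports be random with odd $M\le K^{1/2-\varepsilon}$, and let $P_*$ be as in (1.2).*

*i) If $P\ge2C_\varepsilon P_*\log N$, then w.h.p. all patterns are recovered exactly in polynomial time. The factor $\log N$ can be dropped when $M\ge\sqrt{N/K}\log K$.*

*ii) If $\log N\le D\le N^{\varepsilon/13}$ and $P\le P_*/D^{10}$, then w.h.p. over the supports, every $f$ as in Thm. 3 has $\mathbb E(f-T)^2\ge1-O(1/D)$.*

## 5 Conclusions and outlooks

We have located, up to logarithmic factors, the number of random mixtures at which low-degree estimation fails and efficient reconstruction begins. For $\sqrt{N/K}\log K\le M\le K^{1/2-\varepsilon}$, this number is $K^{3/2}/\sqrt N$, whatever the size of the mixtures. By Thm. 2, no fixed design of superpositions with integer weights bounded by $N$ lowers its exponent for polynomials of polylogarithmic degree.

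The lower bounds do not cover all polynomial-time algorithms. Lattice methods beat low-degree bounds in some other noiseless problems [21]. Also, Thm. 1 concerns a layered network, and we make no claim about the modular dynamics of [1]. Natural next questions are the sharp constant, mixtures of size $M\ge\sqrt K$, and the effect of noise in $J^H$.

## A Pseudo code for the reconstruction algorithm

**Input:** $J^H$, the mixtures, and $\varepsilon$. We use the convention $\mathrm{sign}(0)=1$.

1. Compute $K=\mathrm{Tr}\,J^H$, the projector $J^K$, and the layers (3.1). Keep at most $K^2$ mixtures.
2. For every $r$-tuple of mixtures:
   - Let $\mathcal N$ be the set of mixtures linked to all its members.
   - Set $v_i=\mathbf 1_{i\in I_0}\sum_{p\in\mathcal N}\sigma_i^p$.
   - Apply (2.1) for $t=1,\dots,\tau$.
   - Set $\zeta=\mathrm{sign}(J^Hv)$, and apply $\zeta\leftarrow\mathrm{sign}(J^K\zeta)$ for $\lceil\log_2N\rceil$ steps.
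   - Accept $\zeta$ if $J^K\zeta=\zeta$ and $\zeta$ is linked to some mixture.
3. Return the set of accepted vectors.

There are at most $K^{2r}$ tuples. Step (2.1) uses integers and multiplies their bit length by at most three, up to an additive $O(\log N)$. Since $\tau=O(\log N)$, the whole computation is exact and takes time $N^{O(1/\varepsilon)}$.

## B Reconstruction: proofs

**Proof of Lem. 1.** The variable $|\mathcal N_\mu|$ is binomial with mean $d\ge C_\varepsilon\log K$, so it is below $d/2$ with probability at most $e^{-d/8}$. The variable $|\mathcal N_\mu\cap\mathcal N_\nu|$ is binomial with mean at most $dM/K$. It exceeds $d/100$ with probability at most $(100eM/K)^{d/100}$. Union bounds give i) for $C_\varepsilon\ge16$.

Two supports share $r$ elements with probability at most $M^r(M/K)^r\le K^{-6}$. There are at most $K^4$ pairs, which gives ii).

For iii), condition on $\mathcal N_\mu$, with $|\mathcal N_\mu|\ge r^2$, and pick $r$ disjoint $r$-tuples in it. Call a tuple good if its supports meet pairwise only in $\mu$. Each tuple fails to be good with probability $O(K^{-2\varepsilon})$, independently. Hence a good tuple exists except with probability $O(K^{-6})$.

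Fix the first good tuple. A support not containing $\mu$ meets all its members only if it contains $r$ distinct elements, one from each. This has probability at most $M^r(M/(K-1))^r=O(K^{-6})$. A union bound over the at most $K^3$ pairs $(\mu,p)$ concludes. □

**Proof of Lem. 2.** We use two standard bounds [20, Ch. 4]. Each holds for an $m\times K$ Rademacher matrix with probability at least $1-2e^{-t^2}$. The norm is at most $C(\sqrt m+\sqrt K+t)$. For $m\ge K$, the singular values are within $C(\sqrt K+t)$ of $\sqrt m$.

The second bound gives i). For small $\delta_0$, the first bound and a union bound give $\|\Xi_A\|\le\sqrt N/8$ for every set $A$ of at most $4\delta_0N$ rows. Hence $\|(J^K)_{AB}\|\le1/16$ for any two such sets.

Let $\zeta=\xi^\mu+z$ have $k$ errors, with $1\le k\le4\delta_0N$. Then $\|z\|=2\sqrt k$ and $J^K\zeta=\xi^\mu+J^Kz$. An error at site $i$ after the update requires $|(J^Kz)_i|\ge1$. A set of $\lceil k/2\rceil$ such sites would give $\sqrt{k/2}\le\sqrt k/8$, which is false. So the number of errors is more than halved, proving ii).

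Point iii) follows from Odlyzko's theorem [18]. For $K\le N-10N/\log N$, the span contains a sign vector other than the $\pm\xi^\mu$ with probability $4\binom K3(3/4)^N+O((7/10)^N)$. □

**Proof of Prop. 1.** We have $\mathbb E\xi_i^\mu\sigma_i^p=\mathcal C_M\mathbf 1_{\mu\in S_p}$, where

$$\mathcal C_M=2^{1-M}\binom{M-1}{(M-1)/2},\qquad\frac12\le M\mathcal C_M^2\le1;$$

see [17, Ch. 5]. Let $j=|S_p\cap S_{p'}|$. Then $\mathbb E\sigma_i^p\sigma_i^{p'}$ is the sum of the squared Fourier coefficients of majority over the subsets of a $j$-set. The singletons contribute $j\mathcal C_M^2$. At each level $k\ge1$, these subsets carry a fraction $\binom jk/\binom Mk\le j/M$ of the weight. Thus

$$\frac j{2M}\le\mathbb E\sigma_i^p\sigma_i^{p'}\le\frac jM.$$

By Hoeffding's inequality, w.h.p. all overlaps $q(\sigma^p,\sigma^{p'})$ and $q(\xi^\mu,\sigma^p)$ are within $C\sqrt{\log N/N}$ of their means. For large $N$,

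$$C\sqrt{\log N/N}<(\log N)/\sqrt N<1/(100M)\le\mathcal C_M/50.$$

This proves the claim on links. It also shows that $\xi^\mu$ is linked to each mixture in $\mathcal N_\mu$, while $-\xi^\mu$ is linked to no mixture.

Put $d_\mu=|\mathcal N_\mu|$ and $w=\Xi^Tv$. By Lem. 1 i), for $\nu\ne\mu$,

$$w_\mu\ge0.98\,n_0d_\mu\mathcal C_M,\qquad|w_\nu|\le0.04\,n_0d_\mu\mathcal C_M.$$

By Lem. 1 ii) and $\|\Xi_{I_0}\|\le2\sqrt N$,

$$\|w\|^2\le4N\|v\|^2\le4Nn_0\big(d_\mu+d_\mu^2r/M\big).$$

Hence $\|w\|^2/w_\mu^2\le20(M/d_\mu+r)\le40(K/P+r)$. All the events used depend only on the supports and on the rows in $I_0$. □

**Proof of Prop. 2.** Write $w^{\circ3}=(w_\nu^3)_\nu$. For a Rademacher vector $x$ and a unit vector $w$, we have $\mathbb E\,x(x\cdot w)^3=3w-2w^{\circ3}$. Therefore

$$w'=w^{\circ3}+z,\qquad z=\frac1n\sum_{i=1}^nV_i,$$

with the $V_i$ i.i.d. and centered. By the Cauchy–Schwarz and Khintchine inequalities, their covariance $\Sigma$ has norm at most $C$, and $\mathbb E\|V_i\|^4\le CK^2$. Thus $\mathbb Ez_\nu^2\le C/n$. Since $n\ge K$,

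$$\mathrm{Var}\,\|z\|^2\le n^{-4}\big(n\,\mathbb E\|V_1\|^4+2n^2\,\mathrm{Tr}\,\Sigma^2\big)\le CK/n^2.$$

The variables $z_\nu$ and $\|z\|^2$ are polynomials of degree at most eight in independent signs. For such a polynomial $g$, hypercontractivity gives $\|g\|_{L^s}\le(s-1)^4\|g\|_{L^2}$ for $s\ge2$ [17, Ch. 9]. So each variable deviates from its mean by $K^{1/8}$ standard deviations with probability $O(K^{-11})$. With probability $1-O(K^{-10})$, we get

$$\|z\|\le C\sqrt{K/n},\qquad\|z\|_\infty\le CK^{1/8}/\sqrt n.$$

Now $w_\mu^2\ge1/(1+R)$. For $C_1$ large, it follows that $\|z\|\le w_\mu^3\sqrt R/8$ and $\|z\|_\infty\le w_\mu^3K^{-1/8}$. For large $K$, this gives

$$w'_\mu\ge\frac{w_\mu^3}2,\qquad\max_{\nu\ne\mu}|w'_\nu|\le\frac{w_\mu^3}{16},\qquad\Big(\sum_{\nu\ne\mu}w_\nu'^2\Big)^{1/2}\le\Big(\frac1{64}+\frac18\Big)w_\mu^3\sqrt R.$$

Hence $w'$ is an $R/4$-cue. □

**Proof of Thm. 1.** By (3.1), $|I_{t+1}|\le8C_1K(R_t^2+R_t^{-1})$. Summing the two geometric series gives

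$$\sum_{t=1}^\tau|I_t|\le11C_1K(R_0^2+\delta_0^{-1})\le N/2,$$

provided $\alpha_0\le\delta_0/(44C_1)$. So the layers fit. Take $C_\varepsilon$ large and $\alpha_0$ small enough that $40(K/P+r)\le R_0$.

By Lem. 1 iii) and Prop. 1, w.h.p. every $\mathcal N_\mu$ occurs in the algorithm's list and gives an $R_0$-cue. Up to a positive factor, (2.1) acts on $w=\Xi^Tv$ as the update of Prop. 2. Each layer is independent of the supports and of the previous layers. A union bound over $K\tau$ updates shows that every pattern ends with a $\delta_0$-cue $w$.

The vector $\mathrm{sign}(J^Hv)=\mathrm{sign}(\Xi w)$ then differs from $\xi^\mu$ in at most

$$\|\Xi w/w_\mu-\xi^\mu\|^2\le4\delta_0N$$

sites. By Lem. 2 ii), the algorithm reaches $\xi^\mu$, and this vector is accepted. By Lem. 2 iii), every accepted vector is some $\pm\xi^\mu$. The link condition excludes the minus sign. □

## C Polynomials with a rotational symmetry: proofs

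**Proof of Prop. 3.** Put $Q=I-\Pi$, $\rho=\max_b\Pi_{bb}$ and $\theta^2=\eta D^{-2}\sqrt{K/N}$. The hypotheses give

$$\rho\le\eta^2\theta^2,\qquad\frac D{\sqrt K}\le\eta\theta^2,\qquad D^2\theta^2\le D^2\theta^2\sqrt{N/K}=\eta,\qquad\mathrm{Tr}\,Q-1\ge0.9K. \tag{C.1}$$

Since $\Pi$ is a projector, $\sum_c\Pi_{bc}^2\le\rho$ and $|\Pi_{bc}|\le\rho$. Norms of arrays are Euclidean, and $\|f\|_2^2=\mathbb Ef(\Xi)^2$.

**Step 1: harmonic extension.** A polynomial on $\mathbb R^K$ agrees on the sphere of radius $\sqrt K$ with a unique harmonic polynomial, whose degree is no larger. This replacement is linear and commutes with orthogonal maps. We apply it to each row in turn. The degree bound, the invariance and the values on sign matrices are preserved. So we may assume

$$\sum_b\partial_{ib}^2f=0\qquad\text{for every }i. \tag{C.2}$$

For sites $s_j=(i_j,b_j)\in[N]\times[K]$, define the symmetric arrays

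$$F^k(s_1,\dots,s_k)=\mathbb E\,\partial_{s_1}\cdots\partial_{s_k}f(\Xi).$$

They vanish for $k>D$. We call $i_j$ the neuron index and $b_j$ the pattern index of the $j$-th *leg*.

**Step 2: an identity from the symmetry.** Let $\xi$ be a uniform sign and $\varphi$ a polynomial. Taylor's formula gives $\mathbb E\varphi(\xi)=(\cosh\partial)\varphi(0)$ and $\mathbb E\xi\varphi(\xi)=(\sinh\partial)\varphi(0)$. Hence

$$\mathbb E\,\xi\varphi(\xi)=\sum_{\ell\text{ odd}}t_\ell\,\mathbb E\varphi^{(\ell)}(\xi), \tag{C.3}$$

where $\tanh u=\sum_\ell t_\ell u^\ell$, with $t_1=1$ and $|t_\ell|\le1$. This is the cumulant expansion used in [13].

For antisymmetric $\Omega=Q\Omega Q$, invariance gives $\sum_{i,a,c}X_{ia}\Omega_{ac}\partial_{ic}f=0$. Differentiate $k$ times, take expectations and use (C.3). The term $\ell=1$ is symmetric in $a,c$ and drops out. We obtain

$$\sum_{j=1}^k\Omega_jF^k+\sum_{a,c}\Omega_{ac}W_{ac}=0,\qquad W_{ac}=\sum_{\ell\ge3\text{ odd}}t_\ell\sum_{i=1}^NF^{k+\ell+1}\big(\,\cdot\,,(i,a)^\ell,(i,c)\big).$$

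Here a matrix with subscript $j$ acts on the pattern index of leg $j$, and $(i,a)^\ell$ stands for $\ell$ copies of that site.

Choose $\Omega_{ac}=Q_{ab}Q_{ec}-Q_{ae}Q_{bc}$, set the first pattern index equal to $e$, and sum over $e$. This is the contraction that underlies Weingarten's recursion [9]. Writing $F=F^k$, we find

$$\begin{aligned}(\mathrm{Tr}\,Q-1)(Q_1F)(b)={}&\sum_{j=2}^k\Big[Q_{bb_j}\sum_{a,c}Q_{ac}F(a,c)-(Q_1Q_jF)(b_j,b)\Big]\\&+\sum_{a,c,e}(Q_{ba}Q_{ce}-Q_{bc}Q_{ae})\,W_{ac}(e).\end{aligned} \tag{C.4}$$

Only the pattern index of leg $1$ is displayed, together with that of leg $j$ inside the brackets. We call the three kinds of terms on the right *trace*, *exchange* and *cumulant* terms.

**Step 3: weighted norms.** For a partition $\pi$ of $[k]$, let $F_\pi$ be the restriction of $F$ to pattern indices that are constant on each block. It has $k$ neuron indices and one pattern index per block. Put

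$$\Theta=I-\Big(1-\frac\theta4\Big)\frac{\mathbf 1\mathbf 1^T}K.$$

Let $|F|_\pi$ be the norm of $F_\pi$ after $\Theta$ is applied to the index of every block of even size. Let $\omega(\pi)$ be $k$ minus the number of blocks, and define

$$m=\max_{0\le k\le D}\ \max_\pi\ \frac{|F^k|_\pi}{\theta^{\omega(\pi)}\sqrt{k!}}.$$

We use three rules. Each leaves the factors $\Theta$ on the other blocks untouched.

(a) Dropping an equality between indices can only increase the Euclidean norm. A factor $\Theta$ can be removed at no cost, and inserted at the cost of a factor $4/\theta$.

(b) By Cauchy–Schwarz, contracting two indices against $Q$ costs at most $\sqrt K$. Summing over a neuron index costs at most $\sqrt N$.

(c) Let a partition $\pi'$ of $[k']$ have blocks $A'$ and $L$, with indices $b$ and $c$, where $|L|$ is odd. Let $\pi''$ be obtained by merging them, and put $Z=F^{k'}_{\pi'}$. The arrays $\sum_c\Pi_{bc}Z_{bc}$ and $\sum_cQ_{bc}Z_{bc}$ are indexed like $F^{k'}_{\pi''}$. After the factors $\Theta$ of $\pi''$ are applied, their norms are at most

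$$5\eta\,\theta^{\omega(\pi'')}\sqrt{k'!}\,m\qquad\text{and}\qquad2\,\theta^{\omega(\pi'')}\sqrt{k'!}\,m,\qquad\text{respectively}.$$

To prove (c), write $Z=Z^0+\bar Z$, where $\bar Z_{bc}=Y_c$ is the average over $b$. By Cauchy–Schwarz in $c$, the part $Z^0$ contributes at most $\sqrt\rho\,\|Z^0\|$ to the first array. The part $\bar Z$ contributes $\|\Pi Y\|\le\|\bar Z\|/\sqrt K$. With $\Theta$ acting on $b$, we have the orthogonal decomposition $\Theta Z=Z^0+\frac\theta4\bar Z$. Therefore

$$\Big\|\sum_c\Pi_{bc}Z_{bc}\Big\|\le\Big(\sqrt\rho+\frac4{\theta\sqrt K}\Big)\|\Theta Z\|\le5\eta\theta\|\Theta Z\|\le5\eta\theta\|Z\|.$$

Since $\omega(\pi'')=\omega(\pi')+1$, this proves the first bound for either parity of $|A'|$. The second follows from $Q=I-\Pi$, because the identity contributes exactly $|F^{k'}|_{\pi''}$.

**Step 4: coinciding indices carry little weight.** Let $\omega=\omega(\pi)\ge1$, and put $\mathsf B=\theta^\omega\sqrt{k!}\,m$. We claim that

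$$|F^k|_\pi\le\mathsf B/2. \tag{C.5}$$

By symmetry, we may assume that leg $1$ lies in a block $A$ with $|A|\ge2$. Put $A'=A\setminus\{1\}$. Rule (c) with $L=\{1\}$ gives $|\Pi_1F|_\pi\le5\eta\mathsf B$. It remains to bound the terms of (C.4) in $|\cdot|_\pi$.

*Exchange terms.* Detach legs $1$ and $j$ from their blocks. This lowers $\omega$ by at most two, and at most two factors $\Theta$ must be inserted. The exchange and the matrices $Q_1,Q_j$ then act as contractions on free indices. Each term is thus at most $16\theta^{-4}\mathsf B$.

*Trace terms.* By (b), the contraction against $Q_{ac}$ costs $\sqrt K$ and leaves legs $1$ and $j$ of $F$ as singletons. There are four cases for the remaining factor $Q_{bb_j}$.

- Suppose $A=\{1,j\}$. The vector $(Q_{bb})_b$ has norm at most $(\theta/4+\rho)\sqrt K$ after $\Theta$ is applied. The other blocks have total weight $\omega-1$. The term is at most $(1/4+\eta^2)K\mathsf B$. This case occurs for at most one $j$.
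- Suppose $j\in A$ and $|A|\ge3$. The block $A\setminus\{1,j\}$ has the parity of $A$, and the weight becomes $\omega-2$. Write $Q_{bb}=1-\Pi_{bb}$. In the first part any factor $\Theta$ stays in place, and in the second we remove and reinsert it. The term is at most $(1+4\rho/\theta)\sqrt K\theta^{-2}\mathsf B$.
- Suppose $\{j\}$ is a block. We use $\sum_{b_j}Q_{bb_j}^2\le1$. The weight becomes $\omega-1$, and at most one $\Theta$ is inserted. The term is at most $4\sqrt K\theta^{-2}\mathsf B$.
- Suppose $j$ lies in a block $B\ne A$ with $|B|\ge2$. The identity part of $Q$ merges $A'$ with $B\setminus\{j\}$, giving weight $\omega-1$ and at most one inserted $\Theta$. The part $\Pi$ has entries at most $\rho$, and gives weight $\omega-2$ and at most two inserted factors. The term is at most $(4+16\rho\theta^{-2})\sqrt K\theta^{-2}\mathsf B$.

In each of the last three cases, the bound is at most $5\sqrt K\theta^{-2}\mathsf B$.

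*Cumulant terms.* Fix $\ell$. The sum over $i$ costs $\sqrt N$, after which we drop the equalities between the new neuron indices. The contraction against $Q_{ce}$ or $Q_{ae}$ costs $\sqrt K$. We are left with $F^{k+\ell+1}$ restricted to the following blocks: $A'$, the other blocks of $\pi$, a block of size $\ell$, and two singletons. This partition has weight $\omega+\ell-2$.

The remaining factor $Q$ joins $A'$ to an odd block, of size $\ell$ or $1$. So rule (c) applies. Nonzero terms have $(k+\ell+1)!\le D^{\ell+1}k!$. The total is therefore at most

$$4\sqrt{NK}\sum_{\ell\ge3\text{ odd}}\theta^{\ell-1}D^{(\ell+1)/2}\,\mathsf B=\frac{4\sqrt{NK}\,D^2\theta^2}{1-D\theta^2}\,\mathsf B\le\frac{4\eta K}{1-\eta}\,\mathsf B.$$

We now sum over $j\le D$, divide by $\mathrm{Tr}\,Q-1$ and use (C.1). This gives

$$|F|_\pi\le(5\eta+18\eta^2+0.28+6\eta+5\eta)\,\mathsf B\le\mathsf B/2,$$

which proves (C.5). Consequently $m$ is attained at a partition into singletons. That is, $\|F^k\|=\sqrt{k!}\,m$ for some $k$.

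**Step 5: comparison with $\|f\|_2$.** Fix this $k$. Consider the entries of $F^k$ with $s_j=s_{j'}$. By (C.2), their sum over the common pattern index vanishes, so $\Theta$ leaves them unchanged. Their norm is thus at most $\theta\sqrt{k!}\,m$. Taken over all pairs, the entries with a repeated site have norm at most $D\theta\sqrt{k!}\,m\le\sqrt\eta\sqrt{k!}\,m$.

For distinct sites, (C.3) gives

$$\mathbb E\Big[f\prod_{j=1}^k\Xi_{s_j}\Big]=\sum_{\ell_1,\dots,\ell_k\text{ odd}}\Big(\prod_jt_{\ell_j}\Big)F^{\ell_1+\dots+\ell_k}(s_1^{\ell_1},\dots,s_k^{\ell_k}). \tag{C.6}$$

By Parseval's identity, the left side has norm at most $\sqrt{k!}\,\|f\|_2$. On the right, the term with all $\ell_j=1$ is $F^k$. Every other term is a restriction to odd blocks, and has norm at most $\sqrt{k!}\,m\prod_j(\theta\sqrt D)^{\ell_j-1}$. Those terms add up to at most

$$\big((1-D\theta^2)^{-k}-1\big)\sqrt{k!}\,m\le2\eta\sqrt{k!}\,m.$$

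Hence $m\le\|f\|_2+(\sqrt\eta+2\eta)m$, and so $m\le2\|f\|_2$.

**Step 6: the four-point function.** Apply (C.6) to the sites $(1,b),\dots,(4,b)$, sum over $b$ and divide by $\sqrt K$. Each term involves a single block, of even size $k'=\ell_1+\dots+\ell_4$. By Cauchy–Schwarz in $b$ and rule (a), it is at most $4\theta^{k'-2}\sqrt{k'!}\,m$. Nonzero terms have $k'!\le24D^{k'-4}$. Therefore

$$|\mathbb EfT|\le4\sqrt{24}\,\theta^2(1-D\theta^2)^{-4}m\le50\,\theta^2\|f\|_2\le D^{-2}\|f\|_2.\qquad\square$$

## D The worth of a mixture: proofs

**Proof of Lem. 3.** Let $U$ be the current span, $\Pi$ its projector, and $V$ the covolume in $U$ of the lattice of integer points of $U$. We set $V=1$ if $U=0$. Always $V\ge1$, because $V^2$ is the determinant of a nonsingular integer Gram matrix. Initially $V\le N^{3P/2}$, by Hadamard's inequality.

As long as some $\Pi_{bb}>\rho$, delete coordinate $b$. There are two cases.

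- If $\Pi_{bb}=1$, the $b$-th unit vector splits off the lattice orthogonally. Then $V$ is unchanged and $\dim U$ drops by one. This happens at most $P$ times.
- If $\Pi_{bb}<1$, deletion is injective on $U$ and multiplies volumes by $\sqrt{1-\Pi_{bb}}\le e^{-\rho/2}$. The new lattice contains the image of the old one, so $V$ shrinks by at least this factor. This happens at most $3P\rho^{-1}\log N$ times.

Adding the two counts proves the lemma. □

**Proof of Thm. 2.** Put $\rho=\eta^3(2D)^{-2}\sqrt{K/(2N)}$. Let $\mathcal R\subseteq[K]$ be the smaller of two sets: the one deleted in Lem. 3, and the union of the supports of the $a_p$. Then

$$|\mathcal R|\le CP\min\big\{M,\ D^2\sqrt{N/K}\log N\big\}.$$

In either case, the span $U$ of the shortened vectors has a projector with diagonal entries at most $\rho$. If $|\mathcal R|>K/2$, the claim follows from Cauchy–Schwarz, so we assume otherwise.

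Condition on the patterns in $\mathcal R$, and let $X$ be the matrix of the others. Then $f$ has degree at most $2D$ in $X$. It depends on $X$ only through $XX^T$ and the vectors $Xu$ with $u\in U$. Thus Prop. 3 applies conditionally. The part of $T$ coming from $\mathcal R$ has norm $\sqrt{|\mathcal R|/K}$. Averaging over the conditioning gives

$$|\mathbb EfT|\le\big(\sqrt{|\mathcal R|/K}+D^{-2}\big)\|f\|_2.$$

Squaring concludes the proof. □

**Proof of Thm. 3.** We may assume $P\le K$, since the bound is trivial otherwise. If $M<36D^2$, each $\sigma_i^p$ is a polynomial of degree at most $M$ in the corresponding superposition. Then Thm. 2, with degree $36D^3$, gives the claim.

Now let $M\ge36D^2$. The idea is to average over about half of the patterns, which smooths the sign function. By a random choice and Hoeffding's inequality, there is a partition $[K]=\mathcal A\cup\mathcal B$ in which each part contains at least a third of $[K]$ and of every $S_p$. Let $J^{\mathcal A}$ be the Hebbian matrix of the patterns in $\mathcal A$.

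Expand each entry of $J^H$ as $J^{\mathcal A}_{ij}+N^{-1}\sum_{\nu\in\mathcal B}\xi_i^\nu\xi_j^\nu$. Then $f$ becomes a linear combination, with total absolute coefficient at most $N^{4D}$, of terms

$$g\,\chi\prod_{(i,p)\in E}\sigma_i^p.$$

Here $g$ is a monomial in $J^{\mathcal A}$, so $|g|\le1$. The factor $\chi$ is a product of entries of at most $D$ patterns in $\mathcal B$. The set $E$ consists of at most $D$ distinct pairs.

Fix such a term. For each $p$ occurring in $E$, choose $n=\lceil M/4\rceil$ elements of $S_p\cap\mathcal B$ that occur neither in $\chi$ nor in the other supports of the term. This is possible because $M/3-D-D^2\ge M/4+1$. At neuron $i$, the chosen entries enter only $\sigma_i^p$.

Averaging over them replaces each $\sigma_i^p$ by $\Phi(u)$, where $u$ is the sum of its other $M-n$ entries. We have $|\Phi|\le1$ and

$$\Phi(u)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin ut}{\sin t}\cos^nt\,dt.$$

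Indeed, for an odd integer $y$, the Dirichlet kernel gives $\mathrm{sign}(y)=\pi^{-1}\int_{-\pi/2}^{\pi/2}\sin(yt)/\sin t\,dt$.

Restrict the integral to $|t|\le t_0=\min\{\pi/2,\sqrt{16D\log N/n}\}$. Since $|\sin ut/\sin t|\le N$ and $\cos t\le e^{-t^2/2}$, the error is at most $N^{1-8D}$. Next replace $\sin ut$ by its Taylor polynomial of degree less than $L$. The further error is at most $|ut_0|^L/L!$. By Khintchine's inequality, its $L^{2D}$ norm is at most

$$\frac{(2DLM)^{L/2}\,t_0^L}{L!}\le\Big(\frac{128e^2D^2\log N}{L}\Big)^{L/2}.$$

With $L=\lceil128e^4D^3\rceil$, we obtain a polynomial $\Phi_L$ with $\|\Phi(u)-\Phi_L(u)\|_{L^{2D}}\le N^{-6D}$.

By Hölder's inequality, replacing every $\Phi$ by $\Phi_L$ changes the term by at most $2DN^{-6D}$ in $L^2$. We now average over the rest of $\mathcal B$ and sum the terms. The result is a polynomial $\tilde f$, of degree at most $DL\le CD^4$, in $J^{\mathcal A}$ and the superpositions $\sum_{\mu\in S_p\cap\mathcal A}\xi^\mu$. It satisfies

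$$\big\|\mathbb E[f\mid(\xi^\mu)_{\mu\in\mathcal A}]-\tilde f\big\|_2\le1/N,\qquad\|\tilde f\|_2\le\|f\|_2+1/N.$$

Let $T_{\mathcal A}$ be the normalized four-point function of the patterns in $\mathcal A$. Applying Thm. 2 to these patterns, with degree $DL$, gives $|\mathbb EfT_{\mathcal A}|\le\kappa\|f\|_2+2/N$, where $\kappa\le1$ and

$$\kappa^2\le C\Big(\frac PK\min\big\{M,\ D^9\sqrt{N/K}\big\}+\frac1D\Big).$$

The same bound holds with $\mathcal A$ and $\mathcal B$ exchanged. Hence $|\mathbb EfT|\le2\kappa\|f\|_2+4/N$, and

$$\mathbb E(f-T)^2\ge1+\|f\|_2^2-4\kappa\|f\|_2-\frac8N\ge1-4\kappa^2-\frac8N.$$

Since $D\le N$, this is the claim. □
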